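# Decentralized Stochastic Bandits Without Exploration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ agents on a network who play the same $K$-armed stochastic bandit for $T$ rounds and share their statistics by gossip. We show that they do not need to explore. After trying each arm once, every agent always plays the arm with the highest average in her running consensus. If the agents gossip in short windows separated by growing silences, the network has regret $\widetilde O(\sqrt{KNT})$ plus a term that is polylogarithmic in $T$. Up to logarithms, this is the minimax regret of a centralized learner. The result holds on every connected graph. It needs only $N\ge K\,\mathrm{polylog}(NT)$ agents, however small the gaps are, and a best arm that has non-negligible variance and stochastically dominates the others. We also prove that the silences are necessary: if the network mixes every $\tau$ rounds, the same agents can incur regret $\widetilde\Omega(T/\sqrt\tau)$, and this is tight for two arms. The proof rests on a proportionality law for a single greedy agent.

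## 1 Introduction

In a stochastic multi-armed bandit (MAB) problem, a learner repeatedly chooses one of $K$ arms and sees only the reward of that arm. The simplest rule she can follow is the greedy one: try every arm once, then always play the arm with the best average. This rule fails. A few poor draws can push the best arm down for good, and the regret is then linear in the horizon [2]. Standard algorithms therefore contain a device for exploring, such as a confidence bonus, a posterior sample or a schedule of forced pulls.

Decentralized algorithms inherit these devices. Landgren, Srivastava and Leonard [15] and Martínez-Rubio, Kanade and Rebeschini [20] run UCB on statistics that are averaged over a network by gossip. The obstacle identified in [20] is that an agent's most recent rewards have not yet been mixed, so they weigh too much in her estimates. Their algorithm, DDUCB, sets these rewards aside until they are mixed, and it accelerates the mixing. We show that this same error, left in place and allowed to grow, can do all the work of exploration.

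**Problem Formulation.** We use the model of [20]. In each of $T$ rounds, each of $N$ agents pulls an arm, receives an independent reward and may exchange messages with her neighbors. The benchmark is a centralized learner with $NT$ pulls. Unlike in [20], every agent is greedy. The only design choice is the set of rounds in which agents communicate, and it is made before any reward is seen.

**Main Contributions.**

- Greedy agents attain the centralized minimax regret on every connected graph, up to logarithmic factors and an additive term (Theorem 3.2). The leading term has the optimal powers of $K$, $N$ and $T$. With minimum gap $\Delta$, it is also $\widetilde O(K/\Delta)$.
- The number of agents needed does not depend on the gaps. A network of $N$ agents remains near-optimal for horizons exponential in a power of $N/K$.
- We prove that faster communication is harmful (Theorem 3.3). With a fixed gossip matrix the worst-case regret is linear in $T$ up to a logarithm, and the lower bound *increases* with the spectral gap. For two arms, the silences in our schedule are as short as possible, up to logarithms and an additive term.
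- Our main tool is Lemma 3.1. An isolated greedy agent who starts from accurate estimates gives the best arm a share of her pulls that is at least its share of her past data, up to a factor $1-o(1)$. So the diversity that each averaging step erases is regenerated in the right proportions.

**Future work.** We have not optimized the logarithms or the additive term. We do not know whether order $K$ agents are necessary, or whether the silences can be replaced by a smoothly decreasing gossip step size. Linear bandits are a natural next case.

### 1.1 Related Work

**Decentralized Bandits.** The running consensus is due to Braca, Marano and Matta [9] and was applied to bandits in [15]. DDUCB [20] attains the regret of centralized UCB plus a term that depends on the spectral gap. Barnea, Lancewicki and Mansour [5] obtain individual regret bounds that do not depend on the graph. All these bandit algorithms explore by means of confidence bounds.

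**Greedy Learning.** Banihashem, Hajiaghayi, Shin and Slivkins [2] prove general failure results for myopic agents who see a common history. Positive results are known when contexts are diverse [6, 14] and when there are many near-optimal arms [7]. Bala and Goyal [1] study the asymptotic behavior of myopic learners who observe their neighbors. The idea that limited communication can help by preserving diversity appears in the simulations of Lazer and Friedman [17] and Zollman [21]. The closest regret bounds are those of Immorlica, Mao, Slivkins and Wu [12], discussed in Remark 3.5. Our first stage plays the role of their independent focus groups.

**Implicit Exploration.** Ensemble sampling [18, 13] acts greedily on models fitted to artificially perturbed rewards. Subsampling algorithms [3, 11] explore through fluctuations of the leading arm's subsampled mean, a mechanism related to ours. Celis, Krafft and Vishnoi [10] show that a population of randomized imitators follows multiplicative weights dynamics, and our inequality (9) has that form. The description of index policies by running minima is classical, see [19]. The continuous-time picture behind Lemma 3.1 is the occupation law of Walsh's Brownian motion [4], although our proof does not use it.

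## 2 Model and Problem Formulation

There are $N\ge2$ agents at the nodes of a connected graph, and $T\ge K\ge 2$. Arm $k$ has reward distribution $\nu_k$, which is subgaussian with variance proxy $\sigma^2$ and has mean $\mu_k$. We order the arms so that $\mu_1\ge\dots\ge\mu_K$. We write $\Delta_k=\mu_1-\mu_k$, and $\Delta$ for the smallest positive gap. In round $t$, agent $i$ plays arm $I_{t,i}$ and receives a fresh reward $X_{t,i}$ from it. If $n_t^k$ is the number of pulls of arm $k$ by the whole network up to round $t$, the regret is
$$R(T)=\sum_{k=1}^K\Delta_k\,\mathbb E[n_T^k].$$

**Assumption 2.1.** The distribution $\nu_1$ stochastically dominates every $\nu_k$, and its variance is at least $\theta\sigma^2$ for a known constant $\theta>0$.

This holds for Gaussian arms with a common unknown variance ($\theta=1$) and for Bernoulli arms with $\mu_1\in[1/4,3/4]$ ($\theta=3/4$). Remark 3.6 reduces arbitrary rewards in $[0,1]$ to the latter case.

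Communication in round $t$ is multiplication by a nonnegative doubly stochastic matrix $P_t$ that respects the graph. The sequence $(P_t)$ is fixed in advance. Round $t$ is *silent* if $P_t$ is the identity. Let $\Phi_{t,s}=P_tP_{t-1}\cdots P_s$. The block of rounds $[s,t]$ *mixes* if every entry of $\Phi_{t,s}$ is within $1/(NT)$ of $1/N$. By double stochasticity, any block that contains a mixing block also mixes.

Throughout, we write
$$L=\ln(NT),\qquad b=4\sigma\sqrt L,\qquad x^+=\max(x,0),\qquad x^-=\max(-x,0).$$
Every connected graph has a symmetric matrix $P$ of the above kind whose second largest eigenvalue in absolute value satisfies $|\lambda_2|<1$. The lazy Metropolis matrix is an example. The entries of $P^C$ are within $|\lambda_2|^C$ of $1/N$, so a block of
$$C=\lceil L/(1-|\lambda_2|)\rceil$$
rounds with $P_t=P$ mixes. The symbol $\lesssim$ hides constants that depend only on $\theta$.

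## 3 Algorithm

Agent $i$ keeps a reward total $\alpha^k_{t,i}$ and a count $a^k_{t,i}$ for each arm, both initially zero. She updates them by the running consensus
$$
\begin{aligned}
\alpha^k_{t,i}&=\sum_{i'}(P_t)_{ii'}\big(\alpha^k_{t-1,i'}+X_{t,i'}\mathbf 1\{I_{t,i'}=k\}\big),\\
a^k_{t,i}&=\sum_{i'}(P_t)_{ii'}\big(a^k_{t-1,i'}+\mathbf 1\{I_{t,i'}=k\}\big).
\end{aligned}\tag{1}
$$
A message thus consists of $2K$ numbers. Note that $\sum_ka^k_{t,i}=t$, and that $a^k_{t,i}\ge1$ for $t\ge K$. We call $\alpha^k_{t,i}/a^k_{t,i}$ her *estimate* of arm $k$.

> **Algorithm 1.** Greedy Running Consensus (GRC) at node $i$.
>
> 1. Draw a private uniformly random ordering of the arms, used only to break ties.
> 2. In round $t\le K$, play arm $t$. In round $t>K$, play the arm that maximizes $\alpha^k_{t-1,i}/a^k_{t-1,i}$.
> 3. After each pull, apply (1).

Suppose that the network has just mixed at time $t$, so all agents hold nearly the same estimates, and that it now stays silent for $\tau$ rounds. Each agent's own rewards move her estimates by about $\sigma\sqrt\tau/t$. The common estimates of well-sampled arms have errors of about $\sigma\sqrt{K/(Nt)}$. If $\tau\gg Kt/N$, the first effect is the larger, and the agents spread out over all arms that could still be optimal.

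The difficulty is to control *how* they spread. The network mixes many times. If the best arm's share of new pulls were only $0.99$ times its share of old pulls, that share would decay polynomially in $t$. We need the constant to be $1$, and the next lemma provides it.

**Lemma 3.1 (Proportional play).** *Let Assumption 2.1 hold and let $1\le\tau\le T$. An agent with totals $\alpha^k$, counts $a^k>0$ and any fixed tie-breaking order plays greedily for $\tau$ silent rounds. Put $z_k=\alpha^k-\mu_1a^k$. Suppose that $m>0$ and $\delta\ge0$ satisfy $z_1^-\le\delta a^1/m$ and*
$$(a^1+\tau)x+\sum_{k\ge2}(z_k+a^kx)^+\le\delta+mx\qquad\text{for all }0\le x\le b\sqrt\tau/m.\tag{2}$$
*Then the number $J$ of her pulls of arm 1 satisfies*
$$\mathbb E[J]\ge\frac{a^1\tau}{m}\Big(1-c_1\frac{\delta+Kb}{\sigma\sqrt\tau}\Big),$$
*where $c_1$ depends only on $\theta$.*

For example, if all estimates equal $\mu_1$, we can take $\delta=0$ and $m=\sum_ka^k+\tau$. The best arm then receives essentially a fraction $a^1/\sum_ka^k$ of the pulls, provided that $\tau\ll\sum_k a^k$ and $\tau\gg K^2L$. Arms with clearly lower estimates do not contribute to (2). They allow a smaller $m$, which makes the share of the best arm grow.

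We now define the schedule. Let $A$ be a large constant. The first $t_0=K$ rounds are silent. Stage $j\ge0$ consists of $\tau_j$ silent rounds followed by a *window* of $C$ rounds with $P_t=P$. It ends at round $t_{j+1}=t_j+\tau_j+C$, where
$$\tau_0=\lceil A^2K^2CL^4\rceil,\qquad \tau_j=\Big\lceil AKL^3\Big(\frac{t_j}{N}+KC\Big)\Big\rceil\quad(j\ge1).\tag{3}$$
Neither the schedule nor the agents use $\sigma$ or the gaps.

**Theorem 3.2 (Regret of GRC).** *There is a constant $A$, depending only on $\theta$, with the following property. Let Assumption 2.1 hold and let $N\ge A^2KL^4$. Put $\Lambda=L^2\ln K$. On every connected graph, GRC with the schedule (3) satisfies*
$$R(T)\lesssim\min\Big\{\sigma\Lambda\sqrt{KNT},\ \frac{\sigma^2\Lambda^2K}{\Delta}\Big\}+\sigma NK^2CL^{9/2}+N\sum_{k=1}^K\Delta_k.$$

The next theorem shows that neither the silences nor the dominance assumption can be dropped.

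**Theorem 3.3 (Failure of GRC).** *There are absolute constants $c,c'>0$ such that the following holds for GRC with $K=2$ and any sequence $(P_t)$.*

1. *Suppose that every block of $\tau$ rounds mixes and that $T\ge c'N\tau L$. Then there are unit-variance Gaussian arms with means in $[0,1]$ for which $R(T)\ge cT/\sqrt{\tau L}$.*
2. *Suppose that $T\ge c'NL$. Then there is $\Delta\in(0,1]$ such that $R(T)\ge cT/\sqrt L$ when one arm is $\mathcal N(\Delta,1)$ and the other always pays $0$.*

All proofs are in Appendix A.

**Remark 3.4 (Lower bound).** Every centralized algorithm has regret $\Omega(\sigma\sqrt{KNT})$ on some Gaussian instance [16, Theorem 15.2]. The leading term in Theorem 3.2 is therefore optimal up to the factor $\Lambda$.

By Theorem 3.3, regret $\widetilde O(\sqrt{NT})$ for two arms requires a block of $\widetilde\Omega(T/N)$ rounds that does not mix. This matches the length of the last silences in (3). If $P_t=P$ in every round, the theorem gives regret $\Omega(T\sqrt{1-|\lambda_2|}/L)$ for long horizons.

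Some lower bound on $N$ is also needed, by a folklore argument (cf. [2]). Take Bernoulli arms with means $2/3$ and $1/3$. With probability $9^{-N}$, all first pulls of the better arm return $0$ and all first pulls of the other return $1$. The better arm is then never played again. So regret $\widetilde O(\sqrt{NT})$ requires $N=\Omega(\ln T)$.

**Remark 3.5 (Comparison with previous work).** The bounds of [20, 5] have fewer logarithms, smaller additive terms and a finer dependence on the gaps than ours. Theorem 3.2 shows that their minimax rate, including the linear speedup in $N$, is attainable with no exploration device.

For myopic agents, Immorlica et al. [12] obtain the optimal rates in $T$ for a constant number of arms, with an exponential dependence on $K$. They use a stream of one-time agents and a platform that shows each agent a part of the history, according to a purpose-built partial order. Here the dependence on $K$ in the leading term is the optimal $\sqrt K$, the graph is arbitrary, and the same few agents act throughout and repeatedly merge everything they know. The models are not nested, since [12] also allows agents who are only approximately greedy.

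**Remark 3.6 (Variants of GRC).**

*(a) Bounded rewards.* For arbitrary distributions on $[0,1]$, let each agent record a Bernoulli$(1/4+X/2)$ variable in place of her reward $X$. This halves the gaps, and Assumption 2.1 then holds with $\sigma=1/2$ and $\theta=3/4$.

*(b) Changing graphs and link failures.* The proof uses only that each window mixes, so the matrices may vary inside the windows. Suppose, for instance, that they are i.i.d. and independent of the rewards and tie-breaking orders, and that $\mathbb E[P_t^\top P_t]$ has second eigenvalue $\lambda<1$. Each column of a window's product then has expected squared distance at most $\lambda^C$ from the uniform vector [8]. Take $C=\lceil4L/(1-\lambda)\rceil$. By Markov's inequality and a union bound, all windows mix with probability at least $1-1/(NT)$. Conditioning on the matrices shows that Theorem 3.2 still holds.

*(c) Bounded silences.* Fix an integer $\bar\tau\ge\tau_0$. At the first stage with $\tau_j>\bar\tau$, abandon the schedule and use $P$ in every remaining round. Then every block of $2\bar\tau$ rounds mixes, and Theorem 3.2 holds with the extra term $\sigma KL^2T/\sqrt{\bar\tau}$ (see Appendix A.2). Thus the first part of Theorem 3.3 is tight for all $\tau\ge2\tau_0$, up to logarithms and the additive term.

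## A Proofs

### A.1 Proof of Theorem 3.2

We first show that the best arm never loses its share of the data. We then deduce that every agent's highest estimate stays above a floor close to $\mu_1$, and that arms far below this floor are rarely played. We need two more lemmas, which are proved in Appendix A.2.

Let $M^k_{t,i}=\alpha^k_{t,i}-\mu_ka^k_{t,i}$. A bar denotes the average over agents, so $\bar a^k_t=n^k_t/N$. A superscript $S$ denotes a sum over $k\in S$. Let $u_t$ be one plus the number of rounds $s\le t$ for which $[s,t]$ does not mix.

Unrolling (1) shows that, at time $t$, agent $i$ gives weight $(\Phi_{t,s})_{ii'}$ to the pull made by agent $i'$ in round $s$. The network average gives it weight $1/N$. The differences $w_{s,i'}=(\Phi_{t,s})_{ii'}-1/N$ satisfy
$$\sum_{s,i'}|w_{s,i'}|\le2u_t,\qquad\sum_{s,i'}w_{s,i'}^2\le u_t.\tag{4}$$
Indeed, each non-mixing $s$ contributes at most $2$ to the first sum and at most $1$ to the second. All mixing $s$ together contribute at most $1$ to each. In particular,
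$$\sum_k|a^k_{t,i}-\bar a^k_t|\le2u_t.\tag{5}$$

**Lemma A.1.** *For any sequence $(P_t)$, the following event $\mathcal E$ has probability at least $1-10(NT)^{-6}$. For all $t\le T$, all agents $i$ and all sets $S$ of the form $\{k\}$ or $\{1,\dots,k\}$,*
$$|X_{t,i}-\mu_{I_{t,i}}|\le b,\qquad|\bar M^S_t|\le b\sqrt{\bar a^S_t/N},\qquad|M^S_{t,i}-\bar M^S_t|\le b\sqrt{u_t}.\tag{6}$$

**Lemma A.2.** *Let $Q_k(0),Q_k(1),\dots$ be real sequences, one for each arm. Consider the policy that always pulls the arm maximizing $Q_k(p_k)$, where $p_k$ is the number of earlier pulls of arm $k$, with ties broken by a fixed order. Let $q_k(p)=\min_{p'\le p}Q_k(p')$. The number of pulls of arm 1 in the first $\tau$ steps is a function of $q_1,\dots,q_K$. It is nondecreasing in $q_1$ and nonincreasing in each $q_k$ with $k\ge2$.*

*Proof (Theorem 3.2).* A common shift of all rewards does not change the arms played, so assume $\mu_1=0$. The constants $c_2,c_3$ below depend only on $\theta$, and $A$ is chosen large in terms of them. Put $\varepsilon=1/(\sqrt A\,L)$. From (3) and $N\ge A^2KL^4$ we get, for $j\ge1$,
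$$C\le\varepsilon\tau_j,\qquad\tau_j\le\varepsilon t_j,\qquad KC\le\varepsilon t_j,\qquad t_{j+1}\le\tfrac54t_j.\tag{7}$$
Since each window mixes, $u_{t_j}\le C$ for $j\ge1$, and $u_t\le\tau_j+2C\le2\tau_j$ for $t_j\le t\le t_{j+1}$.

Each estimate is a weighted average of rewards of one arm. So on $\mathcal E$ it is within $b$ of the mean of that arm, and every arm played after round $K$ has $\Delta_k\le2b$. We may assume $t_1\le T$, since otherwise only the first two items of Step 5 are needed.

For $j\ge1$ define
$$F_j(x)=\sum_k\bar a^k_{t_j}(x-\Delta_k)^+,\qquad B_j=6b\sqrt{\tau_j}.$$
The function $F_j$ is convex and strictly increasing on $[0,\infty)$, and $\bar a^1_{t_j}x\le F_j(x)\le t_jx$. Let $\ell_j$ solve $F_j(\ell_j)=B_j$, and put $m_j=B_j/\ell_j$. Then
$$\bar a^1_{t_j}\le m_j\le t_j,\qquad F_j(x)\le m_jx\quad\text{for }0\le x\le\ell_j.$$
The floor in stage $j$ will be $-\ell_j$.

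**Step 1: the best arm keeps its share.** We show that, with high probability,
$$\bar a^1_{t_j}\ge\frac{t_j}{4K}\tag{8}$$
for all $j\ge1$ with $t_j\le T$. We use the following Chernoff bound. If independent $[0,1]$-valued variables have total mean at least $v$, their sum is below $(1-\gamma)v$ with probability at most $e^{-\gamma^2v/2}$.

The agents are independent until the first window. By dominance and Lemma A.2, replacing every arm by an independent copy of arm 1 can only decrease the expected number of greedy pulls of arm 1. After this replacement the expectation is $\tau_0/K$, by symmetry. The Chernoff bound with $\gamma=1/4$, together with $t_1\le\frac32\tau_0$, gives $\bar a^1_{t_1}\ge t_1/(2K)$ with probability at least $1-(NT)^{-4}$.

Now let $j\ge1$ with $t_{j+1}\le T$. Condition on the tie-breaking orders and on a history up to round $t_j$ for which (6) holds at time $t_j$ and (8) holds for $j$. We apply Lemma 3.1 to each agent $i$, with
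$$\tau=\tau_j,\qquad m=m_j+2\tau_j\le2t_j,\qquad\delta=16b\big(\sqrt{Kt_j/N}+K\sqrt C\big).$$
We check its hypotheses, dropping the subscripts $t_j$ and $i$. We have $z_k=M^k-a^k\Delta_k$, and $|M^k|\le b\sqrt{\bar a^k/N}+b\sqrt C$ by (6). Hence $\sum_k|M^k|\le\delta$ by Cauchy–Schwarz. By (5), the left side of (2) is at most
$$\tau_jx+\sum_ka^k(x-\Delta_k)^++\sum_k|M^k|\le(\tau_j+2C)x+F_j(x)+\delta.$$
This is at most $mx+\delta$ in the required range, because $b\sqrt{\tau_j}/m\le\ell_j$. Next, (5), (7) and (8) give $a^1\ge(1-8\varepsilon)\bar a^1\ge\bar a^1/2$. Therefore
$$\frac{m\,z_1^-}{a^1}\le\frac{4t_j}{\bar a^1}\Big(b\sqrt{\bar a^1/N}+b\sqrt C\Big)\le\delta.$$

By (3), the ratio $(\delta+Kb)/(\sigma\sqrt{\tau_j})$ is at most an absolute constant times $\varepsilon$. Let $J_i$ be the number of pulls of arm 1 by agent $i$ during the silence of stage $j$. Lemma 3.1 gives
$$\mathbb E[J_i/\tau_j]\ge(1-c_2\varepsilon)\frac{\bar a^1}{m}\ge\frac1{16K}.$$
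The $J_i$ are conditionally independent, and $\varepsilon^2N/(32K)\ge4L$. We apply the Chernoff bound with $\gamma=\varepsilon$. With conditional probability at least $1-(NT)^{-4}$,
$$\frac{\bar a^1_{t_{j+1}}}{\bar a^1_{t_j}}\ge1+\big(1-(c_2+1)\varepsilon\big)\frac{\tau_j}{m_j+2\tau_j}.\tag{9}$$
By $m_j\le t_j$, (7) and Bernoulli's inequality, the right side is at least
$$1+(1-c_3\varepsilon)\frac{t_{j+1}-t_j}{t_j}\ge\Big(\frac{t_{j+1}}{t_j}\Big)^{1-c_3\varepsilon}.$$
So if the bound at $t_1$ holds and (9) holds for stages $1,\dots,j$, then
$$\frac{\bar a^1_{t_{j+1}}}{t_{j+1}}\ge\frac{T^{-c_3\varepsilon}}{2K}\ge\frac{e^{-c_3/\sqrt A}}{2K}\ge\frac1{4K},$$
which is (8) for $j+1$.

Induction and a union bound now give an event $\mathcal G\subseteq\mathcal E$, of probability at least $1-1/(NT)$, on which (8) holds whenever $t_j\le T$ and (9) holds whenever $t_{j+1}\le T$. From now on we work on $\mathcal G$. Call stage $j$ *late* if $4t_1<t_j<T$.

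**Step 2: the floor is close to $\mu_1$.** We claim that every late stage satisfies
$$\ell_j\le512\,B_j\ln K/t_j.\tag{10}$$
Consider the stages $r$ with $t_j/2\le t_r<t_j$. By (7), the first of them has $t_r\le\frac58t_j$, and so $\sum_r\tau_r\ge t_j/8$. Put $y_r=\tau_r/(m_r+2\tau_r)\le1/2$.

By (9), stage $r$ multiplies $\bar a^1$ by at least $1+y_r/2\ge e^{y_r/4}$. By (8) and $\bar a^1_{t_j}\le t_j$, these stages together multiply it by at most $8K$. Hence $\sum_ry_r\le4\ln(8K)\le16\ln K$, and some $r$ has $m_r+2\tau_r\ge t_j/(128\ln K)$. Since $2\tau_r\le2\varepsilon t_j\le t_j/(256\ln K)$, this $r$ has $m_r\ge t_j/(256\ln K)$.

We have $F_j\ge F_r$ and $B_r\le B_j\le2B_r$. By convexity, $F_j(2\ell_r)\ge2F_r(\ell_r)\ge B_j$. Thus $\ell_j\le2\ell_r\le2B_j/m_r$, which proves (10).

**Step 3: the floor holds.** Let $j$ be late and let $t_j\le t\le\min(t_{j+1},T)$. We claim that at time $t$ every agent has an estimate of at least $-\ell_j$.

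The set $S=\{k:\Delta_k<\ell_j\}$ has the form $\{1,\dots,k\}$, and
$$\alpha^S_{t,i}+\ell_ja^S_{t,i}=\sum_{k\in S}a^k_{t,i}(\ell_j-\Delta_k)+M^S_{t,i}.$$
By (1), the minimum over agents of the sum on the right is nondecreasing in $t$. By (5), at time $t_j$ it is at least $B_j-2C\ell_j$. This is at least $B_j/2$, because $m_j\ge t_j/(4K)\ge4C$. By (6),
$$|M^S_{t,i}|\le b\sqrt{t/N}+b\sqrt{2\tau_j}\le3b\sqrt{\tau_j}=B_j/2.$$
So $\alpha^S_{t,i}+\ell_ja^S_{t,i}\ge0$, and some arm in $S$ has estimate at least $-\ell_j$.

**Step 4: arms far below the floor.** Suppose that an arm $k$ with $\Delta_k>2\ell_j$ is played in a late stage $j$. Let $t'=\min(t_{j+1},T)$ and $n=n^k_{t'}$. We claim that
$$n\Delta_k\le2b\sqrt n+24NCb.\tag{11}$$
Put $\psi_{t,i}=\alpha^k_{t,i}+\ell_ja^k_{t,i}$. This is a running consensus in which each pull of arm $k$ adds its reward plus $\ell_j$. These increments have absolute value at most $\Delta_k+b\le3b$.

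By Step 3, an agent plays $k$ in stage $j$ only when her value of $\psi$ is nonnegative. Before the first such pull the values are only averaged, so $\max_i\psi_{t_j,i}\ge0$. By (4), each $\psi_{t_j,i}$ is within $6Cb$ of the network average. Hence $\min_i\psi_{t_j,i}\ge-12Cb$.

This lower bound persists through the stage, because a pull leaves a value of at least $-3b$ and averaging does not lower the minimum. By (6),
$$-12Cb\le\bar\psi_{t'}\le-\tfrac12\bar a^k_{t'}\Delta_k+b\sqrt{\bar a^k_{t'}/N}.$$
Multiplying by $2N$ gives (11).

**Step 5: summing the regret.** We divide the pulls into four classes.

1. The first $K$ rounds cost $N\sum_k\Delta_k$.

2. There are at most $5t_1$ other rounds before the first late stage. Each pull in them costs at most $2b$, for a total $\lesssim\sigma NK^2CL^{9/2}$.

3. Consider the pulls in late stages $j$ of arms with $\Delta_k>2\ell_j$. For each arm, apply (11) to the last stage that contains such a pull. By Cauchy–Schwarz, these pulls cost at most $2b\sqrt{KNT}+24NKCb$. Since $2b\sqrt n\le n\Delta_k/2+2b^2/\Delta_k$, they also cost at most $4b^2K/\Delta+48NKCb$.

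4. Every remaining pull is made in a round $t$ of a late stage $j$ and costs at most $2\ell_j$. By (3), (7) and (10), there is a constant $c_4$, depending only on $A$, such that
$$2\ell_j\le\max\Big\{c_4\sigma\Lambda\sqrt{\frac K{Nt}},\ c_4\sigma\Lambda\frac{K\sqrt C}{t}\Big\}.$$
The second expression, summed over all agents and rounds, is $\lesssim\sigma NK^2CL^3$. When the first expression is the larger, a pull has positive cost only if that expression is at least $\Delta$. This requires $t\le T'=\min\{T,\,c_4^2\sigma^2\Lambda^2K/(N\Delta^2)\}$. Such pulls cost at most $2c_4\sigma\Lambda\sqrt{KNT'}$ in total.

The complement of $\mathcal G$ adds at most $\Delta_K$ to the expected regret. Adding these contributions proves the theorem. $\square$

### A.2 Other proofs

*Proof (Lemma A.1).* Order the pulls by round and then by agent. The centered rewards $\xi_{s,i'}=X_{s,i'}-\mu_{I_{s,i'}}$ are conditionally subgaussian martingale differences, and each $I_{s,i'}$ is determined before $\xi_{s,i'}$ is drawn.

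Fix $S$ and $n\le NT$. The sum of the centered rewards of the first $n$ pulls in $S$ (or of all of them, if there are fewer) has variance proxy $\sigma^2n$. For $n=N\bar a^S_t$ this sum equals $N\bar M^S_t$. Moreover,
$$M^S_{t,i}-\bar M^S_t=\sum_{s,i'}w_{s,i'}\mathbf 1\{I_{s,i'}\in S\}\,\xi_{s,i'}$$
has variance proxy $\sigma^2u_t$ by (4), since the weights are deterministic.

Thus (6) follows from at most $5KNT$ tail bounds. Each fails with probability at most $2e^{-b^2/(2\sigma^2)}=2(NT)^{-8}$. A union bound and $K\le T$ finish the proof. $\square$

*Proof (Lemma A.2).* For values that belong to different arms, write $\succ$ for "larger, or equal and preferred by the tie-breaking order". Suppose that pull number $p+1$ of arm $k$ occurs when arm $k'$ has been pulled at most $r$ times. Then each of $Q_k(0),\dots,Q_k(p)$ was preferred to one of $Q_{k'}(0),\dots,Q_{k'}(r)$. Hence $q_k(p)\succ q_{k'}(r)$.

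Applying this in both directions shows that pull number $r+1$ of arm 1 occurs at step
$$r+1+\sum_{k\ge2}\#\{p\ge0:q_k(p)\succ q_1(r)\},$$
where the value $\infty$ means that it never occurs. This expression is nonincreasing in $q_1$ and nondecreasing in the other $q_k$, which proves the lemma. $\square$

*Proof (Lemma 3.1).* Assume $\mu_1=0$ and put $\kappa=a^1/m$. The idea is that the greedy rule lowers the running minima of all estimates together. The total descent of an arm's reward sum is therefore proportional to its count. A Wald-type identity converts descent into time.

*Reduction to excursions.* By dominance, we can raise the rewards of the arms $k\ge2$ so that all rewards are i.i.d. with law $\nu_1$. By Lemma A.2 this does not increase $J$. After $p$ pulls, the estimate of arm $k$ is then
$$Q_k(p)=\frac{z_k+W_k(p)}{a^k+p},$$
where the $W_k$ are independent copies of a centered, nondegenerate random walk.

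Cut each walk at the times when it reaches a new strict minimum. There are almost surely infinitely many such times, and the pieces, which we call *excursions*, are i.i.d. Let $\rho_k(p)$ be the last cut time that is at most $p$, counting $0$ as a cut time. Define the modified indices
$$\widetilde Q_1(p)=\frac{-z_1^-+W_1(\rho_1(p))}{a^1},\qquad\widetilde Q_k(p)=Q_k(\rho_k(p))\quad(k\ge2).$$
We have $\widetilde Q_1\le Q_1$. For $k\ge2$, the running minimum of $\widetilde Q_k$ is at least that of $Q_k$. By Lemma A.2, it suffices to bound $\mathbb E[J]$ for the policy that uses the modified indices.

These indices change only at cut times, so this policy plays whole excursions. Let the $n$-th excursion played belong to arm $k_n$ and have length $d_n$. It starts after $s_n=d_1+\dots+d_{n-1}$ pulls. Both $k_n$ and $s_n$ are determined by the earlier excursions. Hence the excursions played are i.i.d., and their concatenation is a random walk $W$ with step law $\nu_1$.

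*Time and descent.* Let $H_n$ be the net descent of excursion $n$ if $d_n\le\tau$, and let $H_n=0$ otherwise. Put
$$h=\mathbb E[H_1]\in(0,\infty),\qquad g(v)=\mathbb E[\min(d_1,v^+)],\qquad g_n=g(\tau-s_n).$$
Excursion $n$ occupies $\min(d_n,(\tau-s_n)^+)$ of the first $\tau$ steps. The pair $(d_n,H_n)$ is independent of $(k_n,s_n)$. Therefore
$$h\,\mathbb E[J]=\mathbb E\sum_n\mathbf 1\{k_n=1\}H_ng_n,\qquad h\tau=\mathbb E\sum_nH_ng_n.\tag{12}$$
Let $U_n=\sum_{r\le n}\mathbf 1\{k_r=1\}H_r$ and $V_n=\sum_{r\le n}H_r$. Summation by parts gives
$$h\big(\mathbb E[J]-\kappa\tau\big)=\mathbb E\sum_n(U_n-\kappa V_n)(g_n-g_{n+1}).\tag{13}$$
The weights $g_n-g_{n+1}$ are nonnegative, sum to $g(\tau)$, and vanish unless $s_n<\tau$.

*Balance of the descents.* Let $Y$ be the largest negative part among the first $2\tau$ steps of $W$, and let $D=\max_{0\le p\le\tau}(-W(p))$. The descent of an excursion is at most the size of its last step, so $H_n\le Y$ whenever $s_n<\tau$. We claim that, for all such $n$,
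$$U_n-\kappa V_n\ge-\kappa Z,\qquad\text{where }Z=2\delta+KY+(D-b\sqrt\tau)^+.\tag{14}$$
If $d_n>\tau$, then $(U_n,V_n)=(U_{n-1},V_{n-1})$, and (14) is trivial for $U_0=V_0=0$. So we may assume that $H_1,\dots,H_n$ are the true descents.

Put $x=(z_1^-+U_n)/a^1$. The modified index of arm 1 is at least $-x$ throughout the first $n$ excursions. Consider an arm $k\ge2$ that is played in them. Just before its last excursion among these, let it have $p_k$ pulls and total descent $v_k$. It was preferred to arm 1 at that moment, so $(z_k-v_k)/(a^k+p_k)\ge-x$. This gives
$$v_k\le(z_k+a^kx)^++p_kx.$$
Its last excursion adds a descent of at most $Y$. Since $\sum_kp_k\le s_n<\tau$ and $U_n\le a^1x$,
$$V_n\le(a^1+\tau)x+\sum_{k\ge2}(z_k+a^kx)^++KY.$$
If $x\le b\sqrt\tau/m$, then (2) gives $V_n\le mx+\delta+KY$. Otherwise we use $V_{n-1}=-W(s_n)\le D$ to get
$$V_n\le D+Y\le mx+(D-b\sqrt\tau)^++Y.$$
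In both cases $mx=(z_1^-+U_n)/\kappa\le\delta+U_n/\kappa$, and (14) follows.

The subgaussian maximal inequalities give $\mathbb E[Y]\le\sigma\sqrt{2\ln(2\tau+1)}\le b$ and $\mathbb P(D>y)\le e^{-y^2/(2\sigma^2\tau)}$. Integrating the latter gives $\mathbb E(D-b\sqrt\tau)^+\le\sigma\sqrt\tau\,e^{-8L}\le b$. So $\mathbb E[Z]\le2(\delta+Kb)$. By (13) and (14),
$$\mathbb E[J]\ge\kappa\tau-2\kappa(\delta+Kb)\frac{g(\tau)}{h}.\tag{15}$$

*The ratio $g(\tau)/h$.* Let $p=\lceil\tau/2\rceil$. Every excursion completed by step $p$ has $s_n\le\tau/2$, and so $g_n\ge g(\tau/2)\ge g(\tau)/2$. The values $H_n$ of these excursions sum to at least $W(p)^-$. The second identity in (12) therefore gives
$$h\tau\ge\tfrac12g(\tau)\,\mathbb E[W(p)^-].$$
We have $\mathbb E[W(p)^2]\ge\theta\sigma^2p$, and $\mathbb E[W(p)^4]\le16\sigma^4p^2$ by subgaussianity. By Hölder's inequality,
$$\mathbb E[W(p)^-]=\tfrac12\mathbb E|W(p)|\ge\frac{(\mathbb E[W(p)^2])^{3/2}}{2(\mathbb E[W(p)^4])^{1/2}}\ge\frac{\theta^{3/2}\sigma\sqrt p}{8}.$$
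Hence $g(\tau)/h\le23\,\theta^{-3/2}\sqrt\tau/\sigma$. Substituting this in (15) proves the lemma with $c_1=46\,\theta^{-3/2}$. $\square$

*Proof (Theorem 3.3).* Here $\sigma=1$. Let the rewards of arm $k$ be read from one i.i.d. sequence, in order of round and then agent. Let $W_k(n)$ be the sum of its first $n$ entries.

Let $\mathbb P_0$ denote the law of the process when both means are $0$. In each part we find a Gaussian arm $k$ and an integer $m\le NT/8$ such that the event $E=\{n^k_T\le4m\}$ has $\mathbb P_0(E)\ge c_0$, for an absolute constant $c_0>0$.

This suffices. Raise the mean of arm $k$ to $\Delta=1/\sqrt m$, and call the new law $\mathbb P_\Delta$. The event $E$ depends on the sequence of arm $k$ only through its first $4m$ entries. Their likelihood ratio $\mathcal L=d\mathbb P_\Delta/d\mathbb P_0$ satisfies $\mathbb E_0[1/\mathcal L]=e^{4m\Delta^2}=e^4$. By Cauchy–Schwarz, $\mathbb P_\Delta(E)\ge c_0^2e^{-4}$. Hence
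$$R(T)\ge c_0^2e^{-4}\Delta(NT-4m)\ge\frac{c_0^2e^{-4}NT}{2\sqrt m}.$$
With the values of $m$ below, this gives the two stated bounds. A large $c'$ ensures that $m\le NT/8$, and it makes $\mathbb P_0(\mathcal E^c)$ as small as we need.

*Part 1.* Let $m=\lceil N^2b^2\tau\rceil$. We have $u_t\le\tau$. So on $\mathcal E$, by (5) and (6),
$$|N\alpha^k_{t,i}-W_k(n^k_t)|\le\sqrt m,\qquad|Na^k_{t,i}-n^k_t|\le m/2.\tag{16}$$
By Ville's inequality, with probability at least $1-4e^{-9/2}>0.9$,
$$|W_k(n)|\le3n/\sqrt m\qquad\text{for all }n\ge m\text{ and both }k.\tag{17}$$

Let $t^*$ be the first round after which both network counts are at least $m$. If there is no such round up to $T$, one arm has fewer than $m$ pulls. Otherwise, condition on the history up to $t^*$, and suppose that (17) holds at the two current counts. Let $k$ be the arm with the smaller count $n^*$, so $m\le n^*\le m+N\le2m$. Let $k'$ be the other arm.

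The unread entries form independent Gaussian walks $W_k'$ and $W_{k'}'$. Consider the events
$$W'_{k'}(p)\ge-\sqrt m-p/\sqrt m\ \text{ for all }p\ge0,\qquad W'_k(p)\le-70\sqrt m\ \text{ for all }m\le p\le2m.$$
By Ville's inequality, both occur with probability at least $c_5=(1-e^{-2})^2\,\mathbb P(\mathcal N(0,1)\le-72)>0$. Suppose that they occur and that $\mathcal E$ holds.

At any later count $n$ of arm $k'$, (16) gives $N\alpha^{k'}\ge-5n/\sqrt m$ and $Na^{k'}\ge n/2$ for every agent. So all estimates of $k'$ stay at least $-10/\sqrt m$. Whenever the count of arm $k$ lies in $[n^*+m,\,n^*+2m]$, (16) gives $N\alpha^k\le-63\sqrt m$ and $Na^k\le6m$. All estimates of $k$ are then below $-10/\sqrt m$, and nobody plays it. The count grows by at most $N\le m$ per round, so it can neither jump over this interval nor leave it. Thus $n^k_T\le4m$.

Altogether, $\mathbb P_0(\min_kn^k_T\le4m)\ge0.9c_5-\mathbb P_0(\mathcal E^c)\ge c_5/2$. One of the two arms therefore has the required property with $c_0=c_5/4$.

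*Part 2.* Let arm 1 be the Gaussian arm, and let $m=\lceil4N^2b^2\rceil$. The estimate of arm 2 is always $0$, so an agent pulls arm 1 only when her total $\alpha^1$ is nonnegative. On $\mathcal E$, induction on $t$ gives $\alpha^1_{t,i}\ge-b$ for all $t$ and $i$. Summing over agents gives $W_1(n^1_t)\ge-Nb$.

Each round reads at most $N$ entries, so $W_1(n)\ge-2Nb\ge-\sqrt m$ for every $n\le n^1_T$. Consequently,
$$\mathbb P_0(n^1_T<m)\ge\mathbb P_0\big(W_1(m)<-\sqrt m\big)-\mathbb P_0(\mathcal E^c)\ge0.1.\qquad\square$$

*Proof (Remark 3.6(c)).* Any block of $K+\bar\tau+2C\le2\bar\tau$ rounds contains $C$ consecutive rounds with $P_t=P$, so it mixes.

Let $j\ge1$ be the stage at which the schedule is abandoned, and suppose that $t_j<T$. By (3) and $\bar\tau\ge\tau_0$,
$$t_j\ge\frac{N\bar\tau}{2AKL^3}\ge NKC.$$
The proof of Theorem 3.2 applies up to round $t_j$. On $\mathcal G$, for every $t\ge t_j$ we have $u_t\le C$ and $\bar a^1_t\ge t_j/(4K)\ge4C$. By (5) and (6), every estimate of arm 1 is at least
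$$\mu_1-2b\Big(\frac1{\sqrt{N\bar a^1_t}}+\frac{\sqrt C}{\bar a^1_t}\Big)\ge\mu_1-\ell,\qquad\text{where }\ell=12b\sqrt{\frac K{Nt_j}}.$$
Step 4 therefore applies to all remaining rounds, taken as one stage with $\ell$ in place of $\ell_j$. Pulls of arms with $\Delta_k>2\ell$ are covered by the third item of Step 5. The other pulls cost at most $2NT\ell\lesssim\sigma KL^2T/\sqrt{\bar\tau}$. $\square$
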